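# Nonresonant Analytic Systems with Small Disturbances: An Exact Linearization of the Set Dynamics and a Finite-Dimensional Bellman Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachable sets of an uncertain discrete-time system are the orbits of a deterministic map $F$ on compact sets. Serry, Fitzsimmons and Liu characterize safe robust domains of attraction (DOAs) by Bellman-type equations for this map. We ask whether there are coordinates on compact sets in which $F$ is linear. We show that there are, near an exponentially stable equilibrium of a real analytic system, under two conditions: the eigenvalues have nonzero, nonresonant moduli, and the disturbance ranges over a sufficiently small Euclidean ball and acts in every state direction. The coordinates are nonlinear support functions. They describe the reachable sets of points exactly at all times, as well as the minimal robust invariant set (RIS), although these sets need not be convex. For almost every Jacobian, at most $2n$ Lipschitz set functionals already evolve by a constant matrix and distinguish all reachable sets of points, where $n$ is the state dimension. The set-based Bellman equation then closes in at most $2n$ variables. A planar example shows that nonresonance of the moduli cannot be replaced by the classical nonresonance condition.

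## I. Introduction

The set dynamics of an uncertain system $x_{k+1}=f(x_k,w_k)$, $w_k\in W$, is the map $F(X)=f(X,W)$ on compact sets. Its orbits are the reachable sets, and its fixed points are RISs. In [1], Serry, Fitzsimmons and Liu sum a cost along these orbits. The resulting value functions characterize safe robust DOAs and satisfy Bellman-type equations that relate the value at $X$ to the value at $F(X)$.

Computing with such an equation requires coordinates on sets. The approach of [1, Assumption 2] is to embed the singletons $\{x\}$ and their images $F(\{x\})$ in some $\mathbb R^L$, for instance by centers and radii. This family is generally not invariant under $F$, so the equation does not close on it. Indeed, if the sets $F(\{x\})$ are distinct and are not singletons, one can assign arbitrary values to safe singletons and solve for the values at their images. It is therefore natural to ask for coordinates on which $F$ acts, and to ask whether this action can be linear.

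For a stable linear system $x_{k+1}=Ax_k+w_k$ with convex $W$, support functions provide such coordinates [2], [3]. If $\mathcal A$ is the minimal RIS and $S(x,u)=u^\top x-\max_{y\in\mathcal A}u^\top y$, then
$$\max_{w\in W}S(Ax+w,u)=S(x,A^\top u).\tag{1}$$
Thus sets can be propagated by propagating the direction $u$ alone, without any accumulation of error.

For nonlinear systems, existing geometric methods propagate states together with normal vectors. This yields supporting half-spaces of reachable sets that remain convex [4], and convex hulls of reachable sets in continuous time [5]. Kourliouros et al. [6] use the corresponding boundary map to prove that a minimal invariant set with $C^2$ boundary persists if the map is normally hyperbolic there. Lamb, Rasmussen and Tey [7] prove that linear maps with spherical noise have attractors with $C^1$ boundary, and point out that this regularity is insufficient to treat nonlinear perturbations by [6].

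A second line of work linearizes the state dynamics. Poincaré's theorem [8] and its extension to the whole basin [9] linearize the nominal system, but the disturbance then enters in a state-dependent way. Koopman methods have led to set-valued operators [10] and to over-approximations of reachable sets [11]. We know of no earlier exact linearization of $F$ for a general class of nonlinear systems with disturbances.

In this work, we consider analytic systems near a stable equilibrium with nonzero, nonresonant eigenvalue moduli. The disturbance enters with full rank and ranges over a Euclidean ball of small radius $\varepsilon$. On a neighborhood independent of $\varepsilon$, we prove the following.

1. Identity (1) has an exact nonlinear counterpart, with $A^\top$ replaced by a homogeneous homeomorphism that does not depend on the state (Theorem 3).
2. The associated support functions conjugate $F$ to a linear operator on an invariant class containing all points and balls. They preserve Hausdorff distances up to a factor $1+O(\varepsilon)$ (Theorem 5).
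3. If the eigenvalues are simple and only conjugate ones share a modulus, the reachable sets of points at all times embed in $\mathbb R^L$, $L\le 2n$, and $F$ acts there by a matrix (Theorem 6).

Neither convexity of the reachable sets nor normal hyperbolicity is assumed. The coordinates come from fixed-point arguments and are generally not in closed form. The rank condition excludes disturbances that leave the equilibrium fixed, such as those in the numerical examples of [1].

The proof treats the operator $\phi\mapsto\max_w\phi(f(\cdot,w))$ as a small homogeneous perturbation of the nominal Koopman operator. We show that the invariant subspace of linear functions survives as an invariant cone. Three ingredients are classical: the max-plus linearity of this operator [12], support functions built from nonlinear functions [13], and decoupling by invariant foliations [14].

Sections II and III fix the notation and assumptions. Section IV constructs the support functions, and Section V uses them to linearize $F$. Section VI returns to value functions and DOAs. Section VII contains examples, and Section VIII concludes.

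## II. Notation and preliminaries

The norm $\|\cdot\|$ on $\mathbb R^n$ and $\mathbb C^n$ is Euclidean, and $\mathbb B_n$ is the closed unit ball of $\mathbb R^n$. We write $t_+=\max\{t,0\}$, $\ell_u(x)=u^\top x$, and $\mathrm n(v)=v/\|v\|$ for real $v\ne0$. A map $g$ is *homogeneous* if $g(tu)=tg(u)$ for all $t\ge0$. Its Lipschitz constant is $\operatorname{Lip}g$.

The nonempty compact subsets of $U$ form the space $\mathcal K(U)$, with
$$d_H^a(X,Y)=\max_{x\in X}\operatorname{dist}(x,Y),\qquad d_H(X,Y)=\max\{d_H^a(X,Y),d_H^a(Y,X)\}.$$
A vector $p$ is a *normal* to $X$ at $z\in X$ if $p^\top(y-z)\le o(\|y-z\|)$ as $y\to z$ in $X$. A compact convex set $X$ is *$R$-convex* if
$$p^\top(y-z)\le-\|y-z\|^2/(2R)$$
for all $y,z\in X$ and all unit normals $p$ at $z$. Singletons and balls of radius at most $R$ are $R$-convex. Every ellipsoid with nonempty interior is $R$-convex for large $R$.

For $\nu\in\mathbb Z_+^n$, put $|\nu|=\sum_i\nu_i$ and $\lambda^\nu=\prod_i\lambda_i^{\nu_i}$. We use two theorems of Poincaré.

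**(P1)** [8]. Let $g$ be real analytic near its fixed point $0$. Suppose that the eigenvalues of $A=Dg(0)$ satisfy $0<|\lambda_i|<1$ and $\lambda_i\ne\lambda^\nu$ whenever $|\nu|\ge2$. Then $\Phi\circ g=A\Phi$ for a local real analytic diffeomorphism $\Phi$ fixing $0$.

**(P2)** [15, Ch. 11]. Let $b$ be an increasing homeomorphism of $\mathbb R$ with $b(\theta+2\pi)=b(\theta)+2\pi$, and let $\tau=\lim_k b^k(0)/k$. There are a nonempty closed $2\pi$-periodic set $M$ with $b(M)=M$ and a continuous nondecreasing function $\psi:M\to\mathbb R$ such that
$$\psi(\theta+2\pi)=\psi(\theta)+2\pi,\qquad \psi(b(\theta))=\psi(\theta)+\tau .$$
One takes $M=\mathbb R$ if $\tau/2\pi$ is irrational, and the lift of a periodic orbit otherwise.

## III. Problem formulation

Consider the system
$$x_{k+1}=f(x_k,w_k),\qquad w_k\in W=\varepsilon\mathbb B_m,\tag{2}$$
with $f(0,0)=0$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A=D_xf(0,0)$.

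**Assumption 1 (Nonresonant moduli).** For every $i$, we have $0<|\lambda_i|<1$ and $|\lambda_i|\ne|\lambda^\nu|$ whenever $|\nu|\ge2$.

**Assumption 2 (Coordinates and rank).** There is a closed ball $U$ centered at $0$ such that $f$ is real analytic near $U\times\{0\}$ and $D_wf(x,0)$ has rank $n$ for all $x\in U$. Moreover, $f(x,0)=Ax$ and $\|A\|<1$.

*Remark 1.* Under Assumption 1, the last sentence of Assumption 2 is only a choice of coordinates, by (P1) and a linear change of basis. Hence, on a sufficiently small $U$, it is enough that $f$ be analytic and that $D_wf(0,0)$ have rank $n$.

Suppose that $f$ is analytic everywhere and that the nominal map $g=f(\cdot,0)$ is a diffeomorphism of $\mathbb R^n$. Then $\Phi=A^{-k}\Phi\circ g^k$ extends $\Phi$ to a diffeomorphism from the nominal DOA onto $\mathbb R^n$, as in [9]. If the rank condition holds on that DOA, then $U$ can be chosen to cover any given compact subset of it.

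Both assumptions are in force in Sections III–VI, and $0<\varepsilon\le\varepsilon_0$. The threshold $\varepsilon_0$, the constants $C$, and the constants in $O(\varepsilon)$ depend only on $f$ and $U$. We decrease $\varepsilon_0$ finitely many times without comment.

The maps $f(\cdot,w)$, $w\in W$, send $U$ into its interior and are Lipschitz on $U$ with constant $a=(1+\|A\|)/2<1$. Therefore $F(X)=f(X,W)$ is a contraction of $\mathcal K(U)$ [16]. Its fixed point $\mathcal A$ is the minimal compact RIS in $U$ and is uniformly exponentially stable. The reachable sets of points, together with their limit, form the compact invariant family
$$\mathcal S_\infty=\{F^k(\{x\}):x\in U,\ k\in\mathbb Z_+\}\cup\{\mathcal A\}.$$
We seek coordinates on $\mathcal K(U)$ that evolve linearly under $F$ and distinguish the members of $\mathcal S_\infty$.

## IV. Nonlinear support functions

For $s>0$, define
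$$D=\{x+z:x\in U,\ z\in\mathbb C^n,\ \|z\|<s\},\qquad U'=D\cap\mathbb R^n.$$
Let $\mathcal E$ be the real Banach space of bounded holomorphic functions on $D$ that are real on $U'$, with the supremum norm. The nominal Koopman operator $K\phi=\phi\circ A$ is bounded on $\mathcal E$. On nearly linear functions, maximizing over the disturbance perturbs $K$ only slightly.

**Lemma 1** (proved in Appendix A). *There are $s,\kappa>0$, independent of $\varepsilon$, and a homogeneous map $N:\mathcal E\to\mathcal E$ with $\operatorname{Lip}N\le C\varepsilon$ that have the following property. If $\phi\in\mathcal E$, $u=\nabla\phi(0)$ and $\|\phi-\ell_u\|\le\kappa\|u\|$, then*
$$\max_{w\in W}\phi(f(x,w))=(K\phi+N(\phi))(x),\qquad x\in U'.$$

The eigenvalues of $K$ on linear functions may be interlaced with its other eigenvalues, so a single spectral gap does not isolate them. We therefore decouple all the relevant moduli.

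**Lemma 2** (proved in Appendix B). *Let $K$ be a bounded operator on a real Banach space $\mathcal E=E_1\oplus\dots\oplus E_{J+1}$, where the summands are closed and invariant. For $j\le J$, suppose that $E_j$ is finite-dimensional and that all eigenvalues of $K|_{E_j}$ have modulus $r_j$. Suppose that $r_1>\dots>r_J$ and that $r_J$ exceeds the spectral radius of $K|_{E_{J+1}}$.*

*Then there are $C,\delta_0>0$ such that, for every homogeneous $N$ with $\operatorname{Lip}N\le\delta\le\delta_0$, there are continuous homogeneous maps $\beta_j:E_j\to E_j$ and $\Sigma:E_1\oplus\dots\oplus E_J\to\mathcal E$ satisfying*
$$(K+N)\circ\Sigma=\Sigma\circ(\beta_1\times\dots\times\beta_J),$$
$$\|\Sigma(v)-v\|\le C\delta\|v\|,\qquad \operatorname{Lip}(\beta_j-K|_{E_j})\le C\delta .$$

For $\rho\in\{|\lambda_1|,\dots,|\lambda_n|\}$, let $V_\rho\subseteq\mathbb R^n$ be the real spectral subspace of $A^\top$ for the eigenvalues of modulus $\rho$. We can now prove the nonlinear version of (1).

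**Theorem 3.** *Under Assumptions 1 and 2 and for $\varepsilon\le\varepsilon_0$, there are a function $S:U'\times\mathbb R^n\to\mathbb R$ and a homogeneous homeomorphism $\beta$ of $\mathbb R^n$ such that*
$$\max_{w\in W}S(f(x,w),u)=S(x,\beta(u)),\qquad x\in U',\ u\in\mathbb R^n.\tag{3}$$
*The function $S$ is real analytic in $x$ and homogeneous in $u$, and $S$ and $\nabla_xS$ are jointly continuous. For a constant $C_0$ independent of $\varepsilon$ and all $x\in U$,*
$$|S(x,u)-u^\top x|,\quad\|\nabla_xS(x,u)-u\|,\quad\|\nabla_x^2S(x,u)\|\ \le\ C_0\varepsilon\|u\|.\tag{4}$$
*Finally, $\operatorname{Lip}(\beta-A^\top)\le C\varepsilon$ and $\beta(V_\rho)=V_\rho$ for every $\rho$.*

*Proof.* Let $\rho_*=\min_i|\lambda_i|$, and choose an integer $d\ge2$ with $\|A\|^d<\rho_*$. Split $\mathcal E$ into the polynomials of degree less than $d$ and the space $\mathcal E_d$ of functions vanishing to order at least $d$ at $0$. Both subspaces are closed and invariant under $K$. For $\phi\in\mathcal E_d$, the Schwarz lemma gives $|\phi(z)|\le\|\phi\|(\|z\|/s)^d$. Hence the spectral radius of $K$ on $\mathcal E_d$ is at most $\|A\|^d$.

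On the homogeneous polynomials of degree $l$, the eigenvalues of $K$ are the numbers $\lambda^\nu$ with $|\nu|=l$. Decompose the polynomials of degree less than $d$ into real spectral subspaces according to modulus. Let $E_1,\dots,E_J$ be those with modulus at least $\rho_*$, in decreasing order. Let $E_{J+1}$ be the sum of the others and $\mathcal E_d$.

By Assumption 1, the modulus $|\lambda_i|$ occurs only in degree one. Since $K\ell_u=\ell_{A^\top u}$, each space $\{\ell_u:u\in V_\rho\}$ is therefore one of $E_1,\dots,E_J$.

Apply Lemma 2 to the map $N$ from Lemma 1. Since $\beta_j(0)=0$, the product $\beta_1\times\dots\times\beta_J$ preserves the linear functions. Write its restriction as $\ell_u\mapsto\ell_{\beta(u)}$. On each $V_\rho$, the map $\beta$ is a small Lipschitz perturbation of the invertible map $A^\top$, and hence a homeomorphism. Thus $\beta$ has the stated properties.

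Put $S(\cdot,u)=\Sigma(\ell_u)$. This function depends continuously on $u$ in $\mathcal E$, and $\|S(\cdot,u)-\ell_u\|\le C\varepsilon\|u\|$. Cauchy's estimates give (4) and the joint continuity. They also show that $S(\cdot,u)$ satisfies the hypothesis of Lemma 1. The left side of (3) is consequently $(K+N)(\Sigma(\ell_u))=\Sigma(\ell_{\beta(u)})$, evaluated at $x$. ∎

## V. Linearization of the set dynamics

Define the *nonlinear support function* of $X\in\mathcal K(U)$ by
$$h_X(u)=\max_{x\in X}S(x,u).$$
It belongs to the Banach space $\mathcal H$ of continuous homogeneous functions, normed by the maximum absolute value on the unit sphere. Clearly $h_{X\cup Y}=\max\{h_X,h_Y\}$, and (3) gives
$$h_{F(X)}=h_X\circ\beta,\qquad X\in\mathcal K(U).\tag{5}$$
The operator $h\mapsto h\circ\beta$ is linear, bounded and invertible on $\mathcal H$. It remains to show that passing from a reachable set to its support function loses no information.

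### A. Exact representation of reachable sets

Call $X\in\mathcal K(U)$ *regular* if, for every $z\in X$ and every nonzero normal $p$ to $X$ at $z$, there is a $u$ such that
$$\nabla_xS(z,u)=p,\qquad S(z,u)=h_X(u).$$
Put $R_\varepsilon=1/(2C_0\varepsilon)$.

**Lemma 4.** *Every $R_\varepsilon$-convex subset of $U$ is regular. If $X$ is regular, then so is $F(X)$.*

*Proof.* Let $X$ be $R_\varepsilon$-convex, and let $p$ be a unit normal at $z$. By (4), the continuous map $u\mapsto p+u-\nabla_xS(z,u)$ sends $2\mathbb B_n$ into itself. Brouwer's theorem gives $u\in2\mathbb B_n$ with $\nabla_xS(z,u)=p$. For $y\in X$, Taylor's formula and (4) yield
$$S(y,u)-S(z,u)\le p^\top(y-z)+C_0\varepsilon\|y-z\|^2\le0 .$$
Together with homogeneity, this proves the first assertion.

Now let $X$ be regular. Let $q\ne0$ be a normal to $F(X)$ at $z'=f(z,w)$, where $z\in X$ and $w\in W$. By the chain rule, $p=D_xf(z,w)^\top q$ is a normal to $X$ at $z$, and $D_wf(z,w)^\top q$ is a normal to $W$ at $w$. Both vectors are nonzero, because both derivatives have rank $n$. Since $W$ is a ball,
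$$w=\varepsilon\,\mathrm n\big(D_wf(z,w)^\top D_xf(z,w)^{-\top}p\big).\tag{6}$$
The right side is $C\varepsilon$-Lipschitz in $w\in W$, uniformly in $z\in U$ and $p\ne0$. Thus, for given $z$ and $p$, equation (6) has only one solution.

Choose $v$ with $\nabla_xS(z,v)=p$ and $S(z,v)=h_X(v)$, and put $u=\beta^{-1}(v)\ne0$. Let $w^*$ maximize $S(f(z,\cdot),u)$ over $W$, and let $q^*=\nabla_xS(f(z,w^*),u)$. Then $q^*\ne0$ by (4), and maximality gives
$$w^*=\varepsilon\,\mathrm n(D_wf(z,w^*)^\top q^*).$$
By (3), the function $x\mapsto S(x,v)-S(f(x,w^*),u)$ is nonnegative on the open set $U'$ and vanishes at $z$. Its gradient at $z$ is zero, so $p=D_xf(z,w^*)^\top q^*$.

It follows that $w^*$ solves (6). Hence $w^*=w$ and $q^*=q$. We conclude that $\nabla_xS(z',u)=q$ and
$$S(z',u)=S(z,v)=h_X(v)=h_{F(X)}(u).\qquad∎$$

Let $\mathcal C$ be the closure in $\mathcal K(U)$ of the family of sets $F^k(X)$, where $k\in\mathbb Z_+$ and $X\subseteq U$ is $R_\varepsilon$-convex. This class is invariant under $F$. It contains $\mathcal S_\infty$ and all closed balls in $U$.

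**Theorem 5.** *Under Assumptions 1 and 2 and for $\varepsilon\le\varepsilon_0$, all $X\in\mathcal K(U)$ and $Y\in\mathcal C$ satisfy*
$$(1-3C_0\varepsilon)\,d_H^a(X,Y)\le\max_{\|u\|=1}\big(h_X(u)-h_Y(u)\big)_+\le(1+C_0\varepsilon)\,d_H^a(X,Y).\tag{7}$$
*In particular, $X\mapsto h_X$ is a bi-Lipschitz embedding of $\mathcal C$ into $\mathcal H$. It conjugates $F|_{\mathcal C}$ to the restriction of the linear operator $h\mapsto h\circ\beta$ to its image.*

*Proof.* For $\|u\|=1$, the function $S(\cdot,u)$ is $(1+C_0\varepsilon)$-Lipschitz on $U$. This proves the upper bound. It also shows that all terms of (7) are continuous in $Y$. By Lemma 4, we may therefore assume that $Y$ is regular.

Suppose that $d=d_H^a(X,Y)>0$. Choose $x\in X$ with $\operatorname{dist}(x,Y)=d$ and a point $z\in Y$ nearest to $x$. Then $p=(x-z)/d$ is a unit normal to $Y$ at $z$. Let $u$ be given by regularity. By (4), we have $1\ge(1-C_0\varepsilon)\|u\|$, and $\|\nabla_xS(\cdot,u)-p\|\le2C_0\varepsilon\|u\|$ on $U$. Integration along the segment from $z$ to $x$ gives
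$$h_X(u)-h_Y(u)\ge S(x,u)-S(z,u)\ge d(1-2C_0\varepsilon\|u\|)\ge(1-3C_0\varepsilon)\,d\,\|u\|.$$
This proves (7). The remaining assertions follow from (5) and from applying (7) in both directions. ∎

**Corollary 1.** *Every $Y\in\mathcal C$ equals $\{y\in U:S(y,u)\le h_Y(u)\ \forall u\}$. In particular, for $x\in U$ and $k\in\mathbb Z_+$,*
$$F^k(\{x\})=\{y\in U:S(y,u)\le S(x,\beta^k(u))\ \ \forall u\},\tag{8}$$
$$\mathcal A=\{y\in U:S(y,u)\le0\ \ \forall u\}.$$
*If $Y\in\mathcal C$ and $Y\subseteq\operatorname{int}U$, then*
$$\operatorname{int}Y=\{y\in U:S(y,u)<h_Y(u)\text{ whenever }\|u\|=1\}.\tag{9}$$

*Proof.* Apply (7) to $X=\{y\}$, and use (5) to obtain (8). Since $h_{\mathcal A}=h_{\mathcal A}\circ\beta^k$ and $\|\beta^k(u)\|\le a^k\|u\|$, we have $h_{\mathcal A}=0$. In (9), the inequalities are strict at interior points because $\nabla_xS\ne0$. Conversely, strict inequalities persist near $y$ by compactness of the unit sphere. ∎

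The next consequence covers small additive spherical noise, as studied in [6], [7], near any analytic sink satisfying Assumption 1.

**Corollary 2.** *If $m=n$, then $F(X)$ has a $C^{1,1}$ boundary for every $X\in\mathcal C$. In particular, so does $\mathcal A$.*

*Proof.* Let $z\in\partial F(X)$. By (9), some $S(\cdot,u)$ with $\|u\|=1$ attains its maximum over $F(X)$ at $z$. By (4), $F(X)$ has an exterior tangent ball at $z$ whose radius is independent of $z$.

Write $z=f(x,w)$ with $x\in X$ and $w\in W$, and let $g$ be the local inverse of $f(x,\cdot)$. Since $z$ is a boundary point, $\|w\|=\varepsilon$. The function $\|g\|^2$ has uniformly bounded Hessian, and its gradient at $z$ has norm at least $\varepsilon/C$. Hence $\{\|g\|\le\varepsilon\}\subseteq F(X)$ contains a ball of radius $\varepsilon/C$ through $z$. An open set with interior and exterior tangent balls of a fixed radius at every boundary point has a $C^{1,1}$ boundary [17]. Apply this to $\operatorname{int}F(X)$. ∎

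### B. A finite-dimensional embedding

We next extract finitely many coordinates from $h_X$. A real eigenvalue contributes two bounds, and a complex pair contributes a radius and a planar center. The additional hypothesis below, like Assumption 1, holds for almost every matrix with spectral radius less than one.

**Theorem 6.** *Let Assumptions 1 and 2 hold and let $\varepsilon\le\varepsilon_0$. Suppose that the eigenvalues of $A$ are simple and that two of them have equal modulus only if they are conjugate. Let there be $n_r$ real eigenvalues and $n_c$ nonreal pairs, and put $L=2n_r+3n_c\le2n$.*

*Then there are a Lipschitz map $\mathcal T:\mathcal K(U)\to\mathbb R^L$ and an invertible matrix $\Lambda$ with spectral radius less than one such that, for all $X\in\mathcal K(U)$ and $y\in U$,*
$$\mathcal T(F(X))=\Lambda\,\mathcal T(X),\tag{10}$$
$$d_H(X,\{y\})\le C\,\|\mathcal T(X)-\mathcal T(\{y\})\|.\tag{11}$$
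*Moreover, $\mathcal T$ is injective on $\mathcal S_\infty$.*

*Proof. Step 1: real eigenvalues.* If $V_\rho=\mathbb Re$ with $\|e\|=1$, take the coordinates $h_X(e)$ and $h_X(-e)$. The map $\beta$ preserves or exchanges the two rays of $V_\rho$, multiplying lengths by factors $\rho+O(\varepsilon)$. By (5), these coordinates evolve by a diagonal or antidiagonal matrix whose nonzero entries are $\rho+O(\varepsilon)$.

*Step 2: complex pairs.* Identify the plane $V_\rho$ with $\mathbb C$ so that $A^\top$ becomes multiplication by $\rho e^{i\tau_0}$, where $0<\tau_0<\pi$. Let $u_\theta\in V_\rho$ correspond to $e^{i\theta}$. Theorem 3 gives
$$\beta(u_\theta)=\lambda(\theta)u_{b(\theta)},\qquad\lambda(\theta)=\rho+O(\varepsilon),\qquad b(\theta)=\theta+\tau_0+O(\varepsilon),$$
where $\lambda$ is continuous and $b$ is as in (P2). Take $M$, $\psi$ and $\tau=\tau_0+O(\varepsilon)$ from (P2).

The map $\mu\mapsto b_*(\lambda\mu)/\int\lambda\,d\mu$ is weak-\* continuous on the probability measures on $M/2\pi\mathbb Z$. By the Schauder–Tychonoff theorem, it has a fixed point $\mu$. With $\bar\lambda=\int\lambda\,d\mu=\rho+O(\varepsilon)$, this means that
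$$\int\lambda\,(g\circ b)\,d\mu=\bar\lambda\int g\,d\mu\tag{12}$$
for every continuous periodic $g$ on $M$. Define
$$\operatorname{rad}(X)=\int h_X(u_\theta)\,d\mu(\theta),\qquad\operatorname{cen}(X)=\int h_X(u_\theta)e^{i\psi(\theta)}\,d\mu(\theta).$$
Equations (5) and (12) yield
$$\operatorname{rad}(F(X))=\bar\lambda\operatorname{rad}(X),\qquad\operatorname{cen}(F(X))=\bar\lambda e^{-i\tau}\operatorname{cen}(X).$$
Collecting the coordinates from all the spaces $V_\rho$ defines a Lipschitz map $\mathcal T$ and a matrix $\Lambda$ with the stated spectral properties. This proves (10).

*Step 3: three integrals.* We claim that
$$\int e^{i\theta}d\mu=O(\varepsilon),\qquad\int e^{i(\theta+\psi)}d\mu=O(\varepsilon),\qquad\Big|\int e^{i(\theta-\psi)}d\mu\Big|\ge\frac13.\tag{13}$$
Call the first two integrals $I_1$ and $I_2$. Equation (12) gives $I_j=e^{ij\tau_0}I_j+O(\varepsilon)$. Since $e^{ij\tau_0}\ne1$ for $j=1,2$, the first two estimates follow.

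The powers of $e^{i\tau_0}$ are either dense in the circle or form a regular polygon with at least three vertices. Hence there is a $k_0$, depending only on $\tau_0$, such that the numbers $k\tau_0+2\pi l$, with $0\le k\le k_0$ and $l\in\mathbb Z$, leave gaps of length at most $2\pi/3$.

Fix $\theta\in M$. The corresponding points $b^k(\theta)+2\pi l\in M$ leave gaps of length at most $2\pi/3+O(\varepsilon)$. At each of them, $\psi-\mathrm{id}$ equals $\psi(\theta)-\theta+O(\varepsilon)$. Since $\psi$ is nondecreasing, every $\theta'\in M$ satisfies
$$|(\psi(\theta')-\theta')-(\psi(\theta)-\theta)|\le2\pi/3+O(\varepsilon).$$
As $\theta$ was arbitrary, the values of $\psi-\mathrm{id}$ lie in an interval of that length. The third integral therefore has modulus at least $\cos(\pi/3+O(\varepsilon))\ge1/3$.

*Step 4: proof of (11).* Put $\Delta=\|\mathcal T(X)-\mathcal T(\{y\})\|$ and $d=d_H(X,\{y\})$. Choose $z\in X$ with $\|z-y\|=d$. By (4),
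$$h_X(u)-h_{\{y\}}(u)\ge u^\top(z-y)-C_0\varepsilon d\|u\|.\tag{14}$$
For a real eigenvalue, taking $u=\pm e$ gives $|e^\top(z-y)|\le\Delta+C\varepsilon d$.

For a complex pair, write $u_\theta^\top(z-y)=\operatorname{Re}(\zeta e^{i\theta})$, where $|\zeta|\le Cd$. Set $u=u_\theta$ in (14), multiply by the nonnegative function $1+\cos(\psi(\theta)-t)$, and integrate with respect to $\mu$. The left side is at most $2\Delta$. By the first two estimates in (13),
$$2\Delta\ge\frac12\operatorname{Re}\Big(\zeta e^{it}\int e^{i(\theta-\psi)}d\mu\Big)-C\varepsilon d .$$
A suitable choice of $t$ and the third estimate give $|\zeta|\le12\Delta+C\varepsilon d$.

The spaces $V_\rho$ span $\mathbb R^n$, so $d\le C\Delta+C\varepsilon d$. This proves (11).

*Step 5: injectivity.* Any two distinct members of $\mathcal S_\infty$ can be written, in some order, as $F^l(X)$ and $F^l(\{y\})$ with $X\in\mathcal S_\infty$. If their coordinates agree, then (10) and the invertibility of $\Lambda$ give $\mathcal T(X)=\mathcal T(\{y\})$. By (11), $X=\{y\}$, a contradiction. ∎

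## VI. Value functions and DOAs

Let $\mathcal X$ be an open safe set with $\mathcal A\subseteq\mathcal X\subseteq U$. All trajectories in $U$ converge to $\mathcal A$. Hence the safe robust DOA $\mathcal D_{\mathcal A}^{\mathcal X}$ consists of the points $x$ with $F^k(\{x\})\subseteq\mathcal X$ for all $k$.

The value functions of [1] use two weights. The weight $\alpha$ is continuous and comparable to $\operatorname{dist}(\cdot,\mathcal A)^{\bar p}$ for some $\bar p>0$. The weight $\gamma$ is continuous and bounded away from zero on $\mathcal X$, tends to infinity at $\partial\mathcal X$, and is infinite outside $\mathcal X$. We call such weights *admissible*; only their values on $U$ matter here. Put
$$\Psi(X)=\sup_X\gamma\cdot\sup_X\alpha,\qquad\mathcal V(X)=\sum_{k=0}^\infty\Psi(F^k(X)),$$
and let $\mathcal W=1-e^{-\mathcal V}$ and $\xi=1-e^{-\Psi}$. The Bellman-type equation of [1] is
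$$\mathcal W(X)-\mathcal W(F(X))=\xi(X)\big(1-\mathcal W(F(X))\big).\tag{15}$$

**Corollary 3.** *Under the hypotheses of Theorem 6, let $\mathcal Z=\mathcal T(\mathcal S_\infty)\subseteq\mathbb R^L$, and let $\mathcal T^{-1}:\mathcal Z\to\mathcal S_\infty$ be the inverse map. Then $\Lambda\mathcal Z\subseteq\mathcal Z$. For any admissible weights, $\omega=\mathcal W\circ\mathcal T^{-1}$ is the only solution of*
$$\omega(z)-\omega(\Lambda z)=\xi(\mathcal T^{-1}z)\big(1-\omega(\Lambda z)\big),\qquad z\in\mathcal Z,$$
*that is continuous at $0$ and vanishes there.*

*Proof.* The map $\mathcal T$ is a homeomorphism from the compact set $\mathcal S_\infty$ onto $\mathcal Z$, and $\mathcal T(\mathcal A)=0$. The invariance and the equation follow from (10) and (15). Since $F$ is a contraction and $\gamma$ is bounded near $\mathcal A$, we have $\mathcal W(X)\to0$ as $X\to\mathcal A$. The difference $\eta$ of two solutions satisfies $|\eta(z)|\le|\eta(\Lambda^kz)|$ for all $k$, and the right side tends to zero. ∎

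For suitable safe sets, the support functions also give the DOA and a value function directly. The following result applies, for example, when $Z$ is a fixed ellipsoid centered at $0$ and $\varepsilon$ is small. Its first assertion extends the description of maximal RISs of linear systems in [2].

**Corollary 4.** *Under the hypotheses of Theorem 5, let $Z\in\mathcal C$ satisfy $Z\subseteq\operatorname{int}U$, and suppose that $\mathcal X=\operatorname{int}Z$ contains $\mathcal A$. Then*
$$\mathcal D_{\mathcal A}^{\mathcal X}=\{x\in U:S(x,\beta^k(u))<h_Z(u)\text{ for all }k\in\mathbb Z_+,\ \|u\|=1\},$$
*and finitely many values of $k$ suffice. With $1/0=\infty$, the weights*
$$\alpha(x)=\max_{\|u\|=1}S(x,u)_+^{\bar p},\qquad\gamma(x)=\max_{\|u\|=1}\frac1{(h_Z(u)-S(x,u))_+}$$
*are admissible. For these weights and every $X\in\mathcal K(U)$,*
$$\mathcal V(X)=\sum_{k=0}^\infty\frac{\max_{\|u\|=1}h_X(\beta^k(u))_+^{\bar p}}{\min_{\|u\|=1}\big(h_Z(u)-h_X(\beta^k(u))\big)_+}.$$

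*Proof.* The description of the DOA follows from (5) and (9). By (9), we have $h_Z>h_{\mathcal A}=0$ on the unit sphere, whereas $|S(x,\beta^k(u))|\le Ca^k$ there. Thus the inequalities hold automatically for all large $k$. Admissibility of $\alpha$ follows from (7) with $Y=\mathcal A$, and admissibility of $\gamma$ follows from (9). To compute $\Psi(F^k(X))$, interchange the maxima over $x$ and $u$ and apply (5). ∎

## VII. Examples

### A. A scalar system

Let $f(x,w)=a_1x+(1+x)w$ on $U=[-\frac12,\frac12]$, where $0<a_1<1$. Put $x_\pm=\pm\varepsilon/(1-a_1\mp\varepsilon)$. Direct substitution shows that (3) holds with
$$S(x,\pm1)=\pm(x-x_\pm),\qquad\beta(\pm1)=\pm(a_1\pm\varepsilon).$$
Here $\mathcal A=[x_-,x_+]$ and $\Lambda=\operatorname{diag}(a_1+\varepsilon,a_1-\varepsilon)$.

The two endpoints of $F^k(\{0\})$ converge at different exponential rates. Consequently, no bi-Lipschitz change of the state coordinate turns this set dynamics into that of a linear system with an additive disturbance. Linearizing $F$ is strictly more general than linearizing the state equation.

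### B. A planar system with a state-dependent disturbance gain

For $0<a_1<1$ and $0<|a_2|<1$, consider
$$f(x,w)=\begin{pmatrix}a_1x_1+w_1\\a_2x_2+(1+x_1^2)w_2\end{pmatrix}.\tag{16}$$
Assumption 2 holds on every ball $U$. Each set $F(\{x\})$ is a filled ellipse with axes parallel to the coordinate axes, and $F$ commutes with the reflection $x_1\mapsto-x_1$.

**Theorem 7.** *Consider (16), with $\varepsilon>0$ small enough that $F$ is a contraction of $\mathcal K(U)$ and $F(U)\subseteq\operatorname{int}U$.*

1. *If $0<a_2<a_1^2$, then $\mathcal A$ is not convex.*
2. *If $|a_2|=a_1^2$, $k\ge2$ and $k>\pi a_1/(\sqrt2\,\varepsilon)$, then $F^k(\{0\})$ has a boundary point $z$ with the following property. Every $C^1$ function whose maximum over $F^k(\{0\})$ is attained at $z$ has zero gradient at $z$.*

*Proof.* 1) Let $H(y)=\max\{x_2:(y,x_2)\in\mathcal A\}$, for $y$ in the projection of $\mathcal A$ onto the first axis. Suppose that $\mathcal A$ is convex. By symmetry, $(0,H(0))$ is a highest point of $\mathcal A$. It is therefore the top of an ellipse $F(\{x\})$ with $x\in\mathcal A$. This forces $x_1=0$ and $H(0)\le a_2H(0)+\varepsilon$.

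Invariance gives $H(a_1y)\ge a_2H(y)+\varepsilon(1+y^2)$. Subtracting the previous inequality and iterating, we obtain
$$H(a_1^ky)-H(0)\ge a_2^k\big(H(y)-H(0)\big)+\varepsilon a_1^{2k-2}y^2 .$$
For $y\ne0$ and large $k$, the right side is positive. This is a contradiction.

2) Let $z$ be the highest point of $F^k(\{0\})$ on the second axis. Write $y_j$ for the first state component at time $j$. Optimizing over the second disturbance components shows that the height of $z$ is the maximum of
$$Q(y)=\sum_{j=0}^{k-1}a_1^{2(k-1-j)}(1+y_j^2)\sqrt{\varepsilon^2-(y_{j+1}-a_1y_j)^2}$$
over the sequences with $y_0=y_k=0$ and $|y_{j+1}-a_1y_j|\le\varepsilon$.

Take $y_j=ta_1^j\sigma_j$, where $\sigma_j=\sin(\pi j/k)$. As $t\to0$,
$$Q(y)-Q(0)=t^2a_1^{2k}\sum_{j=0}^{k-1}\Big(\frac{\varepsilon\sigma_j^2}{a_1^2}-\frac{(\sigma_{j+1}-\sigma_j)^2}{2\varepsilon}\Big)+o(t^2).$$
We have
$$\sum_j(\sigma_{j+1}-\sigma_j)^2=4\sin^2\Big(\frac{\pi}{2k}\Big)\sum_j\sigma_j^2\le\frac{\pi^2}{k^2}\sum_j\sigma_j^2 .$$
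By the assumption on $k$, the coefficient of $t^2$ is positive. Hence every maximizer $y$ is nonzero.

Let $j$ be the last index with $y_j\ne0$, and suppose that $j\le k-2$. Replace $y_{j+1}=0$ by a small number $t$ with the sign of $y_j$. The sequence remains feasible. The $j$th term of $Q$ increases by at least a positive multiple of $|t|$, the next term changes by $O(t^2)$, and the others are unchanged. This contradicts maximality, so $y_{k-1}\ne0$.

Thus $z$ lies on the boundary of an ellipse contained in $F^k(\{0\})$ whose center is off the second axis. It also lies on the mirror image of that ellipse, and the two outer unit normals at $z$ differ. The gradient of a function maximized at $z$ is a nonnegative multiple of both normals, so it vanishes. ∎

In the first case, Assumption 1 holds unless $a_2$ is an integer power of $a_1$. Corollary 1 then describes exactly a set that ordinary support functions cannot represent, however small $\varepsilon$ is.

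In the second case, a representation (8) with $S$ and $\beta$ as in Theorem 3 is impossible, because it would give an active constraint with nonzero gradient at $z$. For $a_2=-a_1^2$, the nominal map is linear and satisfies the nonresonance condition of (P1). That condition therefore cannot replace Assumption 1.

## VIII. Conclusion

For analytic systems with nonzero, nonresonant eigenvalue moduli and small full-rank spherical disturbances, the set dynamics near a stable equilibrium admits an exact linearization. Nonlinear support functions represent the reachable sets of points at all times and the minimal RIS. For almost every Jacobian, they yield an embedding of dimension at most $2n$ on which the Bellman-type equation of [1] closes.

We have not estimated the threshold $\varepsilon_0$. Polytopic and rank-deficient disturbances are also left open, since maximizing over them need not preserve smoothness and Lemma 1 does not apply.

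## References

[1] M. Serry, M. Fitzsimmons, and J. Liu, "Safe and robust domains of attraction for discrete-time systems: A set-based characterization and certifiable neural network estimation," arXiv:2603.03082, 2026.

[2] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Math. Probl. Eng.*, vol. 4, 1998.

[3] C. Le Guernic and A. Girard, "Reachability analysis of linear systems using support functions," *Nonlinear Anal. Hybrid Syst.*, vol. 4, 2010.

[4] G. Reißig, "Computing abstractions of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] T. Lew, R. Bonalli, and M. Pavone, "Convex hulls of reachable sets," arXiv:2303.17674.

[6] K. Kourliouros, J. S. W. Lamb, M. Rasmussen, W. H. Tey, K. G. Timperi, and D. Turaev, "Persistence of minimal invariant sets for certain set-valued dynamical systems: A boundary mapping approach," arXiv:2303.01895.

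[7] J. S. W. Lamb, M. Rasmussen, and W. H. Tey, "Attractors of linear maps with bounded noise," arXiv:2310.03437.

[8] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer, 1988.

[9] Y. Lan and I. Mezić, "Linearization in the large of nonlinear systems and Koopman operator spectrum," *Physica D*, vol. 242, 2013.

[10] B. Bonnet-Weill and M. Korda, "Set-valued Koopman theory for control systems," arXiv:2401.11569.

[11] A. Naderi, A. Hafez, A. Fawzy, and A. Alanwar, "Data-driven reachability of nonlinear Lipschitz systems via Koopman operator embeddings," arXiv:2604.00150.

[12] W. H. Fleming and W. M. McEneaney, "A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering," *SIAM J. Control Optim.*, vol. 38, 2000.

[13] A. Rubinov, *Abstract Convexity and Global Optimization*. Kluwer, 2000.

[14] U. Kirchgraber and K. J. Palmer, *Geometry in the Neighborhood of Invariant Manifolds of Maps and Flows and Linearization*. Longman, 1990.

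[15] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[16] J. E. Hutchinson, "Fractals and self similarity," *Indiana Univ. Math. J.*, vol. 30, 1981.

[17] M. Lewicka and Y. Peres, "Which domains have two-sided supporting unit spheres at every boundary point?," *Expo. Math.*, vol. 38, 2020.

## Appendix A. Proof of Lemma 1

*Step 1: the maximizer is holomorphic.* By the rank condition,
$$\Omega=\{D_wf(x,0)^\top u:x\in U,\ u\in\mathbb R^n,\ \|u\|=1\}$$
is a compact subset of $\mathbb R^m\setminus\{0\}$. For some $\eta>0$, the formula $\mathrm n(v)=v/\sqrt{v^\top v}$ extends $\mathrm n$ holomorphically to the complex $\eta$-neighborhood of $\Omega$, with $\|\mathrm n\|\le2$.

Choose $s$ so small that $f$ extends holomorphically near $\overline D\times\{0\}$, and that $D_wf(x,0)^\top u$ is within $\eta/2$ of $\Omega$ for all $x\in D$ and all real unit vectors $u$. The set $AD$ has distance at least $(1-\|A\|)s$ from the complement of $D$.

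Let $\mathcal O_t$ consist of the bounded holomorphic functions $\phi$ on $D$, not necessarily real, such that $\|\phi-\ell_u\|\le t$ for some real unit vector $u$. By continuity and Cauchy's estimates, there are $\varepsilon_1,\kappa>0$ such that the following hold for $x\in D$, $\phi\in\mathcal O_{2\kappa}$ and complex $w$ with $\|w\|\le\varepsilon_1$:

- the point $f(x,w)$ has distance at least $(1-\|A\|)s/2$ from the complement of $D$;
- the vector $v(x,w,\phi)=D_wf(x,w)^\top\nabla\phi(f(x,w))$ lies in the $\eta$-neighborhood of $\Omega$.

The map $w\mapsto\varepsilon\,\mathrm n(v(x,w,\phi))$ sends the complex ball of radius $\varepsilon_1$ into the ball of radius $2\varepsilon$. By Cauchy's estimates, it is a uniform contraction of the latter ball for small $\varepsilon$. Its fixed point $w(x,\phi)$ is the uniform limit of the iterates of $0$. It is therefore holomorphic in $x$, and also along complex lines in $\phi$. Define
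$$N_0(\phi)(x)=\phi\big(f(x,w(x,\phi))\big)-\phi(Ax).$$
Cauchy's estimates give $\|N_0(\phi)\|\le C\varepsilon$ on $\mathcal O_{2\kappa}$. Consequently,
$$\|N_0(\phi)-N_0(\phi')\|\le C\varepsilon\|\phi-\phi'\|,\qquad\phi,\phi'\in\mathcal O_\kappa.\tag{17}$$
Indeed, if $\|\phi-\phi'\|\le\kappa/2$, apply Cauchy's estimate on the complex line through $\phi$ and $\phi'$. Otherwise, use the bound on $N_0$.

Now let $\phi\in\mathcal E\cap\mathcal O_\kappa$ and $x\in U'$. The iterates are then real, so $N_0(\phi)\in\mathcal E$. The vector $v$ is the gradient of $w\mapsto\phi(f(x,w))$ and does not vanish. Every maximizer over $W$ therefore satisfies $w=\varepsilon\,\mathrm n(v)$ and equals $w(x,\phi)$. Hence
$$\max_{w\in W}\phi(f(x,w))=(K\phi+N_0(\phi))(x).\tag{18}$$

*Step 2: homogeneous extension.* Write $\phi\in\mathcal E$ as $\ell_u+\chi$, where $u=\nabla\phi(0)$. Let $P(\phi)=\ell_u+\tilde\chi$, where $\tilde\chi$ is the radial retraction of $\chi$ onto the ball of radius $\kappa\|u\|$. This retraction is $2$-Lipschitz in $\chi$ and $1$-Lipschitz in the radius. Thus $P$ is homogeneous and Lipschitz, and $\|P(\phi)\|\le C\|u\|$. Set
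$$N(\phi)=\|u\|\,N_0\big(P(\phi)/\|u\|\big),$$
with $N(\phi)=0$ if $u=0$. The map $N$ is homogeneous, and $\|N(\phi)\|\le C\varepsilon\|u\|$.

For two functions $\phi,\phi'$ with $0<\|u'\|\le\|u\|$, estimate (17) gives
$$\|N(\phi)-N(\phi')\|\le C\varepsilon(\|u\|-\|u'\|)+C\varepsilon\Big\|\frac{\|u'\|}{\|u\|}P(\phi)-P(\phi')\Big\|\le C\varepsilon\|\phi-\phi'\|.$$
The case $u'=0$ follows from the bound on $N$. Finally, if $\|\chi\|\le\kappa\|u\|$, then $P(\phi)=\phi$, and the asserted identity follows from (18) by homogeneity. ∎

## Appendix B. Proof of Lemma 2

We follow the classical Lyapunov–Perron and foliation argument [14], keeping track of homogeneity and of the distance to the identity. Put $G=K+N$. Constants in this appendix depend only on $K$ and the splitting.

*Step 1: one spectral gap.* Consider an invariant splitting $\mathcal E=E_+\oplus E_-$, with projections $P_\pm$ and restrictions $K_\pm$. Suppose that a circle centered at $0$ separates the spectrum of $K_+$, outside it, from that of $K_-$. Choose equivalent norms on $E_\pm$ and positive numbers such that
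$$\|K_-\|\le\rho_-<\rho<\rho_+\le\|K_+^{-1}\|^{-1},$$
and use the maximum norm on the sum.

A *past* is a sequence $(z_k)_{k\le0}$ with $z_{k+1}=G(z_k)$ for $k<0$, and $z_0$ is its *endpoint*. Call two pasts equivalent if their difference $d$ satisfies
$$\|d\|_\rho:=\sup_{k\le0}\rho^{-k}\|d_k\|<\infty.$$
Fix a past $z$ and a vector $v\in E_+$. By variation of constants, $z+d$ is an equivalent past with $P_+d_0=v$ if and only if $\|d\|_\rho<\infty$ and
$$d_k=K_+^kv-\sum_{i=k}^{-1}K_+^{k-1-i}P_+n_i+\sum_{i<k}K_-^{k-1-i}P_-n_i,$$
where $n_i=N(z_i+d_i)-N(z_i)$.

As a function of $d$, the right side has Lipschitz constant at most
$$\delta\max\{(\rho_+-\rho)^{-1},(\rho-\rho_-)^{-1}\}$$
in the norm $\|\cdot\|_\rho$. For small $\delta$ this is at most $1/2$. There is then exactly one solution, and it satisfies
$$\|d\|_\rho\le2\|v\|,\qquad\|P_-d_0\|\le C\delta\|v\|.\tag{19}$$
Any member of an equivalence class can serve as $z$. Hence the endpoints of each class form the graph of a $C\delta$-Lipschitz map from $E_+$ to $E_-$.

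Let $\Sigma_+:E_+\to\mathcal E$, with $P_+\Sigma_+=\mathrm{id}$, parametrize the graph belonging to the zero past. By uniqueness, $\Sigma_+$ is homogeneous. Appending $G(z_0)$ to a past and shifting the indices preserves equivalence to zero. Therefore
$$G\circ\Sigma_+=\Sigma_+\circ G_+,\qquad G_+=K_++P_+\circ N\circ\Sigma_+ .$$
The map $G_+-K_+$ is homogeneous and $C\delta$-Lipschitz, and $\|\Sigma_+(v)-v\|\le C\delta\|v\|$.

Taking $E_-=E_{J+1}$ reduces the lemma to the case in which $\mathcal E=E_1\oplus\dots\oplus E_J$ is finite-dimensional and $K$ is invertible.

*Step 2: decoupling.* In this case $G$ is a homeomorphism for small $\delta$, and
$$G^{-1}-K^{-1}=-K^{-1}\circ N\circ G^{-1}$$
is homogeneous and $C\delta$-Lipschitz. There is nothing to prove if $J=1$. Otherwise, take $E_+=E_1$ and $E_-=E_2\oplus\dots\oplus E_J$.

Every point is now the endpoint of exactly one past. The graphs from Step 1 therefore partition $\mathcal E$; call them *plus leaves*. Both $G$ and positive dilations map plus leaves onto plus leaves. By (19), two points $z,z'$ lie on the same plus leaf exactly when
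$$\|G^k(z)-G^k(z')\|\le2\rho^k\|z-z'\|\qquad\text{for all }k\le0.$$
This is a closed relation.

Apply Step 1 to $G^{-1}$, with the roles of $E_+$ and $E_-$ exchanged. We obtain *minus leaves*, which are $C\delta$-Lipschitz graphs over $E_-$ and have the same properties. Let $\Sigma_-$ parametrize the minus leaf through $0$. It is invariant under $G$, so
$$G\circ\Sigma_-=\Sigma_-\circ G_-,\qquad G_-=K_-+P_-\circ N\circ\Sigma_- .$$

By the contraction principle, each plus leaf meets each minus leaf in exactly one point. For $v=v_++v_-$, let $H(v)$ be the intersection of the minus leaf through $\Sigma_+(v_+)$ with the plus leaf through $\Sigma_-(v_-)$. Invariance of the two partitions shows that $H$ is homogeneous and that
$$G\circ H=H\circ(G_+\times G_-).$$
The Lipschitz bounds on the leaves give
$$\|P_\pm H(v)-v_\pm\|\le C\delta(\|H(v)\|+\|v\|),$$
and hence $\|H(v)-v\|\le C\delta\|v\|$. The map $H$ is locally bounded, and its graph is closed because both leaf relations are closed. Since the space is finite-dimensional, $H$ is continuous.

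Put $\beta_1=G_+$, and repeat Step 2 for $G_-$ on $E_2\oplus\dots\oplus E_J$. After finitely many steps, the composition of the resulting maps with the map $\Sigma_+$ from the initial reduction is the required $\Sigma$. ∎
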